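# SharedZoom: The Exact Price of Sharing an Action Partition Across States

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based methods for continuous control attach an output head to each cell of an action partition and use the same partition at every state. The regret analysis of ZoomQ instead gives each state its own partition, because the action zooming dimension $z_A$ describes near-optimal actions one state at a time and need not control their union. We determine how large that union can be. When the value function has a bounded mixed state-action derivative, the union has dimension at most

$$z^\star=\min\Big\{d_A,\ \ z_A+d_S,\ \ z_A+\sqrt{d_S\,z_A\,(1-z_A/d_A)}\Big\},$$

where $d_S$ and $d_A$ are the state and action dimensions. This bound is sharp for all parameter values, and it governs learning. At any fixed horizon, the minimax regret over $K$ episodes is $\tilde\Theta(K^{(\zeta+1)/(\zeta+2)})$, with $\zeta=z^\star$ for linear heads on known state features of logarithmic dimension, and $\zeta=\max\{d_S,z^\star\}$ when no features are given. Joint state-action zooming guarantees only $\zeta=d_S+z_A$ on these classes.

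## 1 Introduction

A discrete critic for continuous control has a trunk that encodes the state and one linear head per action cell (Tavakoli et al., 2018). Adaptive versions refine the cells during training (Seyde et al., 2024; Nooranbakht et al., 2026). In ZoomQ (Iyadomi et al.), a cell is refined according to its own visit count, and every state contributes to that count.

The theory of ZoomQ concerns a different object, with one partition for each of $S$ states. Its leading regret term has order $S^{1/(z_A+2)}K^{(z_A+1)/(z_A+2)}$. Remark 12 of that paper explains the restriction: a shared partition must resolve every action that is near-optimal at *some* state, and a union of small sets can be large. For example, when $Q(s,a)=-\|a-s\|$, each state has one sharp optimum and the optima fill the action space.

In that example, the slope of $Q$ in the action jumps as the state moves. This cannot happen for Lipschitz heads on a Lipschitz trunk, or in an MDP with smooth rewards and transition densities. We therefore ask: *once such jumps are excluded, how much larger than $z_A$ can the dimension of the union be?* The answer is neither zero nor, in general, the state dimension. It grows like $\sqrt{d_Sz_A}$.

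**Contributions.**

- **Geometry.** We prove that the union has dimension at most $z^\star$, and we construct value functions attaining this bound up to logarithmic factors (Theorem 5).
- **Method.** SharedZoom keeps one action tree per stage, common to all states, and does not need to know $z_A$ (Section 3). It instantiates $\tilde{\mathcal O}(K^{z^\star/(z^\star+2)})$ action boxes, however many states there are (Proposition 7).
- **Regret.** We give matching upper and lower bounds at fixed horizon, with and without a trunk (Theorems 6 and 8). In particular, the per-state exponent $z_A$ is unattainable on these classes whenever $0<z_A<d_A$.

**Related Work.** *Zooming.* The zooming dimension originates in Lipschitz bandits (Kleinberg et al., 2019; Bubeck et al., 2011); see Potfer and Perchet (2026) for a recent refinement. Its contextual and episodic versions count near-optimal state-action pairs (Slivkins, 2014; Cao and Krishnamurthy, 2020; Sinclair et al., 2023). Krishnamurthy et al. (2020) count actions context by context, but pay for the log-cardinality of a policy class, which for our nonparametric classes grows polynomially with the resolution. Hu and Simchi-Levi (2026) separate the roles of $d_S$ and $d_A$ in Sobolev models, with worst-case rates that do not involve zooming.

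*Techniques.* Our products of state and action boxes are those of sparse grids (Bungartz and Griebel, 2004), traversed as in the butterfly algorithm (Candès et al., 2009). Conditional resampling is a standard device in entropy proofs (Szegedy, 2014). The nearest geometric argument we know counts small caps of a convex body through large caps of its polar (Arya et al., 2023); our sets have no convexity. The algorithm borrows elimination by levels from Auer (2002), the predict-or-request protocol from Li et al. (2008), and uncertainty weights from He et al. (2022). The testing step of the lower bound follows Auer et al. (2002).

## 2 Preliminaries

**Markov Decision Processes.** We consider an episodic MDP with horizon $H$, states $\mathcal S\subseteq[0,1]^{d_S}$, and actions $\mathcal A=[0,1]^{d_A}$, where $d_S,d_A\ge1$. Rewards $R_h^k\in[0,1]$ may be random, and initial states may be chosen adversarially. With optimal values $V_h^\star$ and $Q_h^\star$,

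$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^HR_h^k\Big).$$

Distances between states and between actions are measured in $\ell_\infty$.

**Dyadic boxes.** A *box of level $j$* is a dyadic cube of side $2^{-j}$, half-open so that each level partitions the unit cube. Its *children* are the boxes of level $j+1$ inside it. For $E\subseteq\mathcal A$, let $N_j(E)$ be the number of level-$j$ boxes meeting $E$.

**Near-optimal actions.** For a function $Q$ on $\mathcal S\times\mathcal A$, continuous in the action, put

$$\mathrm{gap}(s,a)=\max_{a'}Q(s,a')-Q(s,a),\qquad \mathcal A_r(s)=\{a:\mathrm{gap}(s,a)\le r\},\qquad \mathcal U_r=\bigcup_{s\in\mathcal S}\mathcal A_r(s).$$

An MDP satisfies an assumption below if every $Q_h^\star$ does. Throughout, $c,L\ge1$ and $0<z_A\le d_A$.

**Assumption 1 (Action zooming)** *For all $s$ and all $j\ge0$, $N_j(\mathcal A_{2^{-j}}(s))\le c\,2^{z_Aj}$.*

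Constant factors in the gap threshold are harmless. Suppose $E_r\subseteq\mathcal A$ increases with $r$, and $N_j(E_{2^{-j}})\le f(j)$ for a nondecreasing $f\ge1$. Counting at level $\max\{0,j-\lceil\log_2\lambda\rceil\}$ and subdividing gives

$$N_j(E_{\lambda2^{-j}})\le(2\lambda)^{d_A}f(j)\qquad(\lambda\ge1).\tag{1}$$

Thus Assumption 1 is the condition in Definition 2 of Iyadomi et al., up to the value of $c$.

**Assumption 2 (Mixed-Lipschitz values)** *$Q$ is $L$-Lipschitz in each argument, and*

$$|Q(s,a)-Q(s,a')-Q(s',a)+Q(s',a')|\le L\,\|s-s'\|\,\|a-a'\|.\tag{2}$$

This holds with $L=\mathcal O(H)$ if the mean reward and the transition density have bounded derivatives $\partial_s$, $\partial_a$ and $\partial_s\partial_a$ on the cube. Since $Q(s',a)-Q(s',a')\le\mathrm{gap}(s',a')$, condition (2) implies the *exchange inequality*

$$\mathrm{gap}(s,a')\le\mathrm{gap}(s,a)+\mathrm{gap}(s',a')+L\,\|s-s'\|\,\|a-a'\|.\tag{3}$$

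The last assumption is optional and models a critic with a fixed trunk.

**Assumption 3 (Linear heads)** *$Q(s,a)=\langle\phi(s),\theta(a)\rangle$ for a known trunk $\phi:\mathcal S\to\mathbb R^p$ with $1\le\|\phi\|_2\le2$ and unknown heads with $\|\theta\|_2\le L$. Both may depend on the stage.*

The lower bound on $\|\phi\|_2$ is supplied by a bias coordinate. If $\phi$ and $\theta$ are Lipschitz, Assumption 2 follows for a suitable $L$.

**Definition 4 (Shared zooming exponent)**

$$z^\star=\min\Big\{d_A,\ z_A+d_S,\ z_A+\sqrt{d_Sz_A(1-z_A/d_A)}\Big\}.\tag{4}$$

## 3 The SharedZoom Algorithm

Each stage keeps one tree of action boxes and a collection of *records* that hold data. A *query* consists of a state $s$ and an action box $C$ of level $\ell$, with center $a_C$. The records either return a prediction $\hat Q(s,C)$ or request that an action be played. Set $p=1$ if there is no trunk, and define

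$$\bar\ell=\lceil\log_2K\rceil,\qquad \iota=\ln(4pHK/\delta),\qquad T_\ell=\lceil8pH^2\iota\rceil\,4^\ell,$$

$$\Lambda=H+(\bar\ell+2)(L+3)+2p\log_2(1+4K).$$

### 3.1 Action selection

**Algorithm 1** SharedZoom at stage $h$ and state $s$

1. Set the candidate set $\mathcal C\leftarrow\{\mathcal A\}$, the value $v\leftarrow0$, and the level $\ell\leftarrow0$.
2. Query $(s,C)$ for each $C\in\mathcal C$ in turn. At the first request, go to step 4.
3. Set $v\leftarrow\max_{C\in\mathcal C}\hat Q(s,C)$. Replace $\mathcal C$ by the children of the candidates with $\hat Q(s,C)\ge v-2\Lambda2^{-\ell}$. Increase $\ell$ by one and return to step 2.
4. Report the value $v$ and the width $w=8\Lambda2^{-\ell}$. Play the requested action and observe the reward $R$.
5. When stage $h+1$ reports $(v',w')$ at the next state, give the label $y=R+v'$ and the width $w'$ to the requesting record. For $h=H$, use $(v',w')=(0,0)$.

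### 3.2 When to promote

A record at level $\ell$ buffers its labels in batches of $T_\ell$. A full batch is *promoted* if its widths satisfy

$$\sum_iw_i'\le T_\ell\,2^{-\ell}.\tag{5}$$

Otherwise it is discarded. Predictions use promoted batches only.

### 3.3 Records with a trunk

Each box $C$ has one record $(\Sigma,b)$, initially $(I,0)$. If $\|\phi(s)\|_{\Sigma^{-1}}\le T_\ell^{-1/2}$, it predicts $\phi(s)^\top\Sigma^{-1}b$. Otherwise it requests $a_C$ and gives the sample the weight

$$\omega=T_\ell^{-1/2}\big/\|\phi(s)\|_{\Sigma^{-1}}<1.$$

Promotion adds $\sum_i\omega_i\phi(s_i)\phi(s_i)^\top$ to $\Sigma$ and $\sum_i\omega_i\phi(s_i)y_i$ to $b$.

### 3.4 Records without a trunk

A *tile of order $\ell$* is the product of a state box and an action box whose levels sum to $\ell$. A level-$\ell$ query $(s,C)$ determines a chain of tiles $Z_0,\dots,Z_\ell$. Here $Z_j$ is the level-$(\ell-j)$ box of $s$ times the level-$j$ ancestor of $C$.

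When a tile first occurs in a chain, the center of the queried box becomes its permanent *anchor*. Write $a_j$ for the anchor of $Z_j$. Then $a_\ell=a_C$, so

$$Q_h^\star(s,a_C)=Q_h^\star(s,a_0)+\sum_{j=1}^\ell\big[Q_h^\star(s,a_j)-Q_h^\star(s,a_{j-1})\big].\tag{6}$$

Each term has a level-$\ell$ record. The record indexed by $Z_0$ requests $a_0$ and stores $y$. The record indexed by $(Z_{j-1},Z_j)$ tosses a fair coin, and either requests $a_j$ and stores $2y$, or requests $a_{j-1}$ and stores $-2y$.

If some record of the chain has no promoted batch, the first such record makes its request. Otherwise the prediction is the sum of the $\ell+1$ batch averages.

## 4 Theoretical guarantee

We write $\kappa$ for constants that depend only on $(d_S,d_A,z_A)$ and may change from line to line.

**Theorem 5 (The price of sharing)**

*(a) If $Q$ satisfies Assumption 1 and inequality (2), then for all $n\ge0$,*

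$$N_n(\mathcal U_{2^{-n}})\le\big(2cL(n+1)\big)^\kappa\,2^{z^\star n}.$$

*(b) For every large $n$, some $Q$ on $[0,1]^{d_S}\times\mathcal A$ satisfies Assumptions 1–3 with $c=18^{d_A}$, $L=2$ and $p\le\kappa n$, and has $N_n(\mathcal U_0)\ge n^{-\kappa}2^{z^\star n}$.*

One consequence is that optima cannot be both sharp and mobile. If the optimal actions of the various states fill a set of positive volume, then $z^\star=d_A$, which forces $z_A\ge d_A^2/(d_A+d_S)$. The function $-\|a-s\|_2^2$ attains equality when $d_S=d_A$.

**Theorem 6 (Regret of SharedZoom)** *Let $K\ge2$ and $\delta\in(0,1)$, and suppose Assumptions 1 and 2 hold. Put $\zeta=z^\star$ for the records of Section 3.3, which also require Assumption 3. Put $\zeta=\max\{d_S,z^\star\}$ for those of Section 3.4. With probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le(8\Lambda)^H(c\Lambda)^\kappa\,\iota\;K^{\frac{\zeta+1}{\zeta+2}}.$$

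For fixed $H$, the prefactor is polynomial in $p$ and $\log K$. The algorithm uses neither $z_A$ nor $c$, and $z^\star\to0$ as $z_A\to0$. With a trunk, action zooming dimension zero therefore gives regret $K^{1/2+o(1)}$ in every state and action dimension.

**Proposition 7 (Realized partition size)** *On the same event, at most $(c\Lambda)^\kappa K^{z^\star/(z^\star+2)}$ action boxes ever become candidates at each stage.*

**Theorem 8 (Matching lower bounds)** *Let $\mathcal S=[0,1]^{d_S}$, $c=64\cdot18^{d_A}$ and $L=2H$. For every large $K$ and every algorithm, there is an instance with*

$$\mathbb E\,\mathrm{Reg}(K)\ge(\log K)^{-\kappa}K^{\frac{\zeta+1}{\zeta+2}}$$

*in each of the following settings:*

*(a) Assumptions 1–3 hold with $p\le\kappa\log K$, and $\zeta=z^\star$.*

*(b) Assumptions 1 and 2 hold, and $\zeta=\max\{d_S,z^\star\}$.*

**Proof sketch.** The full proofs are in Appendices A–D. To see where the square root comes from, think of states and actions as strings of binary digits. Suppose a level-$j$ digit of the optimal action copies a level-$i$ digit of the state. By (2), getting it wrong costs at most about $2^{-i-j}$. The digit is then visible but undecided at all levels from $j$ to $i+j$.

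Assumption 1 allows $z_A\ell$ undecided digits at level $\ell$, a total budget of $z_An^2/2$ up to level $n$. The state has $d_S$ digits per level, so copying $q$ of them costs at least $q^2/(2d_S)$. Leaving the last $z_An$ action digits free costs $z_A^2n^2/(2d_A)$. Exhausting the budget gives $q=n\sqrt{d_Sz_A(1-z_A/d_A)}$. Appendix A proves this accounting for arbitrary $Q$ using entropy, and Appendix B gives a schedule that wastes none of the budget.

**Comparisons.** The table lists the dimension $\zeta$ in the leading term $K^{(\zeta+1)/(\zeta+2)}$, in the worst case for a given $z_A$.

| Method | Structure used | $\zeta$ |
|---|---|---|
| Tabular ZoomQ | Lipschitz in $a$; finitely many states | $z_A$, with a factor $S^{1/(z_A+2)}$ |
| Joint zooming | Lipschitz in $(s,a)$ | $d_S+z_A$ |
| SharedZoom, no trunk | Assumption 2 | $\max\{d_S,z^\star\}$, optimal |
| SharedZoom, trunk | Assumptions 2 and 3 | $z^\star$, optimal |

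Both new exponents are strictly below $d_S+z_A$ when $z_A(1-z_A/d_A)<d_S$, and in particular whenever $d_A<4d_S$. For $d_S=d_A=6$ and $z_A=1$, the last three rows read $7$, $6$ and $1+\sqrt5$. The gain relies on (2), which joint zooming does not assume.

## 5 Conclusion

Under a mixed-Lipschitz condition, the per-state zooming dimension does control a shared action partition. The exact worst-case conversion is from $z_A$ to $z^\star$. This exponent bounds the number of action boxes and determines the minimax regret.

**Limitations.** The regret bound is exponential in $H$, whereas those of ZoomQ and joint zooming are polynomial. Our optimality claims concern the dependence on $K$. The lower bound with a trunk uses width of order $\log K$, so it excludes a better exponent with polynomial dependence on $p$ but does not settle each constant width. SharedZoom is not the deep implementation of ZoomQ: it needs an upper bound on $L$, enumerates its candidates, and does not factor the partition across coordinates.

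**Future work.** Two questions remain: whether smooth transitions permit polynomial dependence on $H$ at the same exponent, and what replaces $z^\star$ at constant trunk width.

## References

S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

E. Candès, L. Demanet, and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling & Simulation*, 7(4), 2009.

T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. In *NeurIPS*, 2020.

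J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*, 2022.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

T. Iyadomi, L. Xu, K. Nguyen, R. Parada, W. Chang, and S. Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL. Manuscript.

R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 66(4), 2019.

A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 21, 2020.

L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. In *ICML*, 2008.

P. Nooranbakht, S. M. Basiri Azad, and J. Bödecker. Selective growing Q-networks (SGQN): An analysis of adaptive action grids in decoupled Q-learning. arXiv:2610.20463, 2026.

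M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

T. Seyde, P. Werner, W. Schwarting, M. Wulfmeier, and D. Rus. Growing Q-networks: Solving continuous control tasks with adaptive control resolution. In *L4DC*, 2024.

S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 71(5), 2023.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 15, 2014.

B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

A. Tavakoli, F. Pardo, and P. Kormushev. Action branching architectures for deep reinforcement learning. In *AAAI*, 2018.

## A Proof of Theorem 5(a)

### A.1 Setup and notation

In the appendices, $z,d,D$ stand for $z_A,d_A,d_S$, and $\mathcal O(\cdot)$ hides constants depending only on them.

Let $z_0=d^2/(d+D)$. Squaring shows that the third entry of (4) is at least $d$ exactly when $z\ge z_0$. In that case also $z+D\ge z+Dz/d\ge d$, so $z^\star=d$. For $z\le z_0$,

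$$z^\star=z+Dm,\qquad m:=\min\Big\{1,\sqrt{z(1-z/d)/D}\Big\}\in[z/d,\,1].\tag{7}$$

Part (a) is trivial if $z^\star=d$ or $n=0$, so assume (7) and $n\ge1$.

For each level-$n$ box meeting $\mathcal U_{2^{-n}}$, choose one pair $(s,a)$ with $a$ in the box and $\mathrm{gap}(s,a)\le2^{-n}$. Let $\mathcal W$ be the set of chosen pairs, and draw one uniformly. Let $X_i$ be the level-$i$ box of its state and $Y_j$ the level-$j$ box of its action. Writing $\mathrm{Ent}$ for Shannon entropy in bits, we must bound

$$u:=\log_2|\mathcal W|=\mathrm{Ent}(Y_n).$$

Put $\lambda=(n+1)(1+2L)$ and $E=\log_2(c(2\lambda)^d)$. By (1),

$$\log_2N_\ell\big(\mathcal A_{\lambda2^{-\ell}}(s)\big)\le z\ell+E\qquad\text{for all }s,\ell.\tag{8}$$

### A.2 The splicing lemma

The main step assembles near-optimal actions for one state from the digits of actions that belong to other states.

**Lemma 9 (Splicing)** *For $1\le\ell\le n$,*

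$$\sum_{j=0}^{\ell-1}\mathrm{Ent}(Y_{j+1}\mid Y_j,X_{\ell-1-j})\le z\ell+E.$$

*Proof:* Define a Markov chain $(s^j,a^j)_{j=0}^\ell$ on $\mathcal W$. The first pair is uniform. Pair $j+1$ is uniform among the pairs with the same value of $(X_{\ell-1-j},Y_j)$ as pair $j$. Resampling within a class preserves the uniform law, so every pair is uniform on $\mathcal W$.

Write $s=s^0$. The state constraints become coarser along the chain, so $s^j$ and $s^{j+1}$ both lie in the level-$(\ell-1-j)$ box of $s$. The actions $a^j$ and $a^{j+1}$ share a level-$j$ box. Applying (3) with $s'=s^{j+1}$ gives

$$\mathrm{gap}(s,a^{j+1})\le\mathrm{gap}(s,a^j)+2^{-n}+2L\,2^{-\ell}.$$

Hence $a^\ell\in\mathcal A_{\lambda2^{-\ell}}(s)$. Let $B_j$ be the level-$j$ box of $a^j$. By (8), $\mathrm{Ent}(B_\ell\mid s)\le z\ell+E$.

The action constraints become finer along the chain, so $B_0\supseteq\dots\supseteq B_\ell$. The chain rule gives

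$$\mathrm{Ent}(B_\ell\mid s)=\sum_{j=0}^{\ell-1}\mathrm{Ent}(B_{j+1}\mid B_j,s).$$

Fix $j$, and let $B$ be the level-$(\ell-1-j)$ box of $s$. Given the chain up to time $j$, the law of $B_{j+1}$ is that of $Y_{j+1}$ conditioned on $(X_{\ell-1-j},Y_j)=(B,B_j)$. This law depends only on $(s,B_j)$. Moreover, $(B,B_j)$ is the class of the uniform pair $(s^j,a^j)$, so it is distributed as $(X_{\ell-1-j},Y_j)$. The $j$th summand therefore equals $\mathrm{Ent}(Y_{j+1}\mid Y_j,X_{\ell-1-j})$. □

### A.3 Summing over scales

**Step 1: the budget.** Sum Lemma 9 over $\ell=1,\dots,n$ and group the terms by $i=\ell-1-j$. For fixed $i$, the chain rule collapses the sum over $j$, leaving

$$\sum_{i=0}^{n-1}\mathrm{Ent}(Y_{n-i}\mid X_i)\le\tfrac12zn(n+1)+nE.\tag{9}$$

**Step 2: the remaining digits.** Fix $0\le i\le n$. If $(s,a),(s',a')\in\mathcal W$ have the same $(X_i,Y_{n-i})$, then (3) gives $\mathrm{gap}(s,a')\le(2+L)2^{-n}\le\lambda2^{-n}$. So all actions of one class are near-optimal at a single state, and (8) bounds their number. They also lie in a single level-$(n-i)$ box. Thus

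$$\mathrm{Ent}(Y_n\mid X_i,Y_{n-i})\le\min\{di,zn\}+E.$$

Since $\mathrm{Ent}(X_i)\le Di$,

$$u\le Di+\mathrm{Ent}(Y_{n-i}\mid X_i)+\min\{di,zn\}+E.\tag{10}$$

**Step 3: balancing.** If $m=1$, take $i=n$ in (10) to get $u\le(z+D)n+E$.

Otherwise $Dm^2=z(1-z/d)$. Let $M=\lceil mn\rceil$, so that $zn/d\le M\le n$. Then

$$\sum_{i=0}^{M-1}\min\{di,zn\}\le\int_0^M\min\{d\cdot x,zn\}\,\mathrm dx=Mzn-\frac{z^2n^2}{2d}.$$

Averaging (10) over $0\le i<M$ and applying (9),

$$u\le zn+\frac{DM}2+\frac{z(1-z/d)n^2}{2M}+E+\frac{n(z/2+E)}{M}\le(z+Dm)n+\frac D2+E+\frac{z/2+E}{m}.$$

Exponentiating proves the claim. □

## B Proof of Theorem 5(b)

If $z>z_0$, replace $z$ by $z_0$. This strengthens Assumption 1 and leaves $z^\star$ unchanged, so we may assume (7). Throughout, $n$ is large.

### B.1 The schedule

**Lemma 10 (Interval schedule)** *There is a family of intervals $[\alpha_b,\beta_b)$ with $\alpha_b\in[0,n]$, consisting of $q=Dmn+\mathcal O(1)$ coupled intervals with $\beta_b\le n$ and $\lfloor zn\rfloor$ idle intervals with $\beta_b=\infty$, such that:*

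1. *Every $x\ge0$ lies in at most $zx+\mathcal O(1)$ intervals.*
2. *Every real interval $I$ contains at most $d|I|+\mathcal O(1)$ of the starts $\alpha_b$.*
3. *Every real interval $I$ contains at most $D|I|+\mathcal O(1)$ of the coupled lengths $\beta_b-\alpha_b$.*

*Proof:* Let $\tau=Dm^2/z$. By (7), $1-m\le\tau\le1-z/d$. We use three families. A family of rate $\mu$ has one interval for each $t\in\{1/\mu,2/\mu,\dots\}\cap(0,n]$, and is empty if $\mu=0$.

| Family | Rate | $\alpha$ | $\beta$ |
|---|---|---|---|
| Coupled | $\mu_1=z(1-m)/m$ | $(1-m)t$ | $t$ |
| Coupled | $\mu_2=z(\tau+m-1)/m$ | $\tau n-(\tau+m-1)t$ | $\tau n+(1-\tau)t$ |
| Idle | $z$ | $\tau n+(1-\tau)t$ | $\infty$ |

Both coupled families have lengths $mt$, and $\mu_1+\mu_2=z\tau/m=Dm$. This gives the value of $q$ and property 3.

The starts of the first two families have density $z/m\le d$ on $[0,(1-m)n]$ and $[(1-m)n,\tau n]$, respectively. The idle starts have density $z/(1-\tau)\le d$ on $[\tau n,n]$. This gives property 2.

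The right endpoints have density $\mu_1=z/m-z$ on $[0,\tau n]$. On $[\tau n,n]$ their density is $\mu_1+\mu_2/(1-\tau)=z/(1-\tau)-z$. Starts thus exceed ends at rate $z$ throughout $[0,n]$, and nothing starts later. This gives property 1. □

### B.2 Lipschitz digits

**Lemma 11 (Digit functions)** *Let $\bar n\ge1$ and $\epsilon_j=2^{-j}/(2\bar n)$. There are a map $\pi:\{0,1\}^{\bar n}\to[0,1]$ and 1-Lipschitz functions $g_j:\mathbb R\to[-\epsilon_j,\epsilon_j]$, $1\le j\le\bar n$, such that:*

1. *If $x,x'$ first differ at position $j$, then $2\epsilon_j\le|\pi(x)-\pi(x')|\le2^{1-j}$.*
2. *$g_j(\pi(x))=(-1)^{x_j}\epsilon_j$.*
3. *At each point of $\mathbb R$, at most one index has $|g_j|<\epsilon_j$.*

*Proof:* Let $y_j=x_1\oplus\dots\oplus x_j$ and

$$\pi(x)=\frac1{\bar n}\sum_{j=1}^{\bar n}(\bar n+1-j)2^{-j}y_j.$$

The $j$th coefficient is at most $2^{-j}$ and exceeds the sum of all later ones by at least $2\epsilon_j$. This proves property 1, and shows that the points are ordered lexicographically in $y$. Since $x$ is the reflected Gray code of $y$, consecutive points differ in exactly one digit of $x$.

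Define $g_j$ by property 2, interpolate linearly, and extend by constants. Between consecutive points only one $g_j$ varies, and property 1 bounds its slope by one. □

### B.3 The value function

**Slots.** A *slot* is a coordinate together with a digit level. There are $d$ action slots and $D$ state slots per level. In order of increasing $\alpha_b$, give each $b$ the first free action slot of level $j_b\ge\max\{1,\alpha_b\}$. Property 2 of Lemma 10 keeps the backlog bounded, so $j_b=\alpha_b+\mathcal O(1)$. In the same way, property 3 gives the coupled indices distinct state slots at levels $i_b=\beta_b-\alpha_b+\mathcal O(1)$.

Apply Lemma 11 with $\bar n=n+\mathcal O(1)$ large enough to contain all these levels. Let $\Gamma\subseteq\mathcal A$ consist of the points encoded coordinatewise by $\pi$, with arbitrary digits in assigned slots and zeros elsewhere. Then $|\Gamma|=2^{z^\star n+\mathcal O(1)}$.

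For a coupled index $b$, let $\sigma_b(s)$ be $g_{i_b}$ applied to its state coordinate, and let $\chi_b(a)$ be $g_{j_b}$ applied to its action coordinate. For $a\in\mathbb R^d$, set

$$F(s,a)=\frac1{2q}\sum_{b\text{ coupled}}\sigma_b(s)\chi_b(a)-\mathrm{dist}(a,\Gamma).$$

**Gaps.** The first term is $\frac12$-Lipschitz in $a$. So if $\gamma\in\Gamma$ is nearest to $a$, then

$$\mathrm{gap}_F(s,a)\ge\mathrm{gap}_F(s,\gamma)+\tfrac12\|a-\gamma\|.\tag{11}$$

At any state, all but at most $D$ coupled indices have $|\sigma_b(s)|=\epsilon_{i_b}$. If such an index has $\sigma_b(s)\chi_b(\gamma)<0$, flipping that digit of $\gamma$ shows that

$$\mathrm{gap}_F(s,\gamma)\ge\frac{\epsilon_{i_b}\epsilon_{j_b}}q\ge\frac{2^{-\beta_b}}{\kappa n^3}.\tag{12}$$

**Counting near-optimal actions.** Fix $s$ and $\ell\ge0$, and suppose $\mathrm{gap}_F(s,a)\le8\cdot2^{-\ell}$. Put $x=\ell-4\log_2n$. By (11) and (12), $a$ is within $16\cdot2^{-\ell}$ of a point $\gamma\in\Gamma$ whose digits with $\beta_b\le x$ are determined by $s$, with at most $D$ exceptions.

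Every other assigned digit of level at most $\ell$ satisfies $\alpha_b\le x<\beta_b$ or $x<\alpha_b\le\ell$. By Lemma 10, there are at most $z\ell+\mathcal O(\log n)$ of these. The digits up to level $\ell$ locate $\gamma$ to within $2^{-\ell}$. Hence all such actions $a$ together meet at most $n^{\kappa_0}2^{z\ell}$ closed dyadic cubes of side $2^{-\ell}$, for a constant $\kappa_0>0$.

**Rescaling.** To remove the factor $n^{\kappa_0}$, let $t_0=\lceil(\kappa_0/z)\log_2n\rceil$ and $\eta=2^{-t_0}$, and define

$$Q(s,a)=\frac12+\frac\eta8F(s,a/\eta),\qquad a\in\mathcal A.\tag{13}$$

By (11), the maximum over actions is attained on $\eta\Gamma\subseteq\mathcal A$. For $j\ge t_0$, the count above gives

$$N_j(\mathcal A_{2^{-j}}(s))\le n^{\kappa_0}2^{z(j-t_0)}\le2^{zj}.$$

For $j<t_0$, (11) gives $\mathcal A_{2^{-j}}(s)\subseteq[0,17\cdot2^{-j}]^d$, which meets at most $18^d$ boxes. So Assumption 1 holds.

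Assumption 2 holds because $\sigma_b(s)$ and $\eta\chi_b(a/\eta)$ are 1-Lipschitz and bounded by one, and the distance term does not involve $s$. Assumption 3 holds with $p=q+1$ and

$$\phi(s)=\Big(1,\Big(\frac{\sigma_b(s)}{\sqrt q}\Big)_b\Big),\qquad\theta(a)=\Big(\frac12-\frac{\mathrm{dist}(a,\eta\Gamma)}8,\ \Big(\frac{\eta\chi_b(a/\eta)}{16\sqrt q}\Big)_b\Big).$$

Finally, each $\eta\gamma$ is optimal at a state whose coupled digits copy those of $\gamma$. Hence $\eta\Gamma\subseteq\mathcal U_0$. These $2^{z^\star n+\mathcal O(1)}$ points are separated by $2\eta\epsilon_{\bar n}\ge n^{-\kappa}2^{-n}$, so each level-$n$ box contains at most $n^{\mathcal O(1)}$ of them. □

## C Proofs of Theorem 6 and Proposition 7

### C.1 Concentration

For a transition at stage $h$, call $R+V_{h+1}^\star(s')$ the *ideal label*. Its noise

$$\xi=R+V_{h+1}^\star(s')-Q_h^\star(s,a)$$

is a martingale difference bounded by $H$. Index batches by the step at which they open, so there are at most $HK$. Pad unfinished batches with zero increments.

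With a trunk, let $\Sigma_0$ be the record's matrix while the batch is collected. The vectors $x_i=\omega_i\Sigma_0^{-1/2}\phi(s_i)$ are predictable and have norm $T_\ell^{-1/2}$. Apply Azuma–Hoeffding in each coordinate. With probability at least $1-2pe^{-\iota}$,

$$\Big\|\sum_ix_i\xi_i\Big\|_2\le H\sqrt{2p\iota}\le T_\ell^{1/2}2^{-\ell}.\tag{14}$$

Without a trunk, consider the stored values with ideal labels in place of $y$. They lie in $[-2H,2H]$. Before the coin is tossed, the conditional mean of each is the record's term of (6) at the current state. By Azuma–Hoeffding, a full batch's average is within $2^{-\ell}$ of the average of these means with probability at least $1-2e^{-\iota}$.

These bounds hold for all batches with probability at least $1-\delta/2$. With probability at least $1-\delta/2$, we also have $-\sum_{k,h}\xi_h^k\le H\sqrt{2HK\iota}$. We work on the intersection of these events.

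### C.2 Accuracy

A prediction for a box requires a promoted batch in a record used by that box alone. With a trunk, this is because $\|\phi\|_2\ge1>T_\ell^{-1/2}$. Without one, the last record of the chain determines the box. Since $T_{\bar\ell}>K$, every descent stops by level $\bar\ell$.

**Lemma 12 (Accuracy)** *Each record promotes at most $J=p\log_2(1+4K)$ batches. At all times:*

1. *Every level-$\ell$ prediction satisfies $|\hat Q(s,C)-Q_h^\star(s,a)|\le\Lambda2^{-\ell}$ for all $a\in C$.*
2. *Every action in a level-$\ell$ candidate has gap at most $8\Lambda2^{-\ell}$ at the current state.*
3. *Every report satisfies $|v-V_h^\star(s)|\le w$, and the action played has gap at most $3w$.*

*Proof:* Without a trunk, a record promotes at most one batch. With a trunk, a promotion multiplies $\det\Sigma$ by at least

$$1+\sum_i\omega_i\|\phi(s_i)\|_{\Sigma_0^{-1}}^2=1+T_\ell^{-1/2}\sum_i\|\phi(s_i)\|_{\Sigma_0^{-1}}>2.$$

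Since $1\le\det\Sigma\le(1+4K)^p$, there are at most $J$ promotions.

We prove the three properties by induction on time. By property 3 for earlier reports, each label differs from its ideal label by some $e_i$ with $|e_i|\le w_i'$. By (5), every promoted batch has $\sum_i|e_i|\le T_\ell2^{-\ell}$.

*Property 1 with a trunk.* Write $\theta=\theta(a_C)$. Summing over promoted samples,

$$b-\Sigma\theta=-\theta+\sum_i\omega_i\phi(s_i)(\xi_i+e_i).$$

For each batch we have $\Sigma\succeq\Sigma_0$. By (14) and the bound on $\sum_i|e_i|$, the batch contributes at most $2T_\ell^{1/2}2^{-\ell}$ in the $\Sigma^{-1}$ norm. By Cauchy–Schwarz, a prediction is within $(2J+L)2^{-\ell}$ of $Q_h^\star(s,a_C)$. Moving within $C$ adds at most $L2^{-\ell}$, and $2J+2L\le\Lambda$.

*Property 1 without a trunk.* The record $(Z_{j-1},Z_j)$ is used only at states in one box of level $\ell-j+1$. Its two anchors lie in one box of level $j-1$. By (2), its term of (6) varies by at most $L2^{-\ell}$ over those states. The same holds for the record $Z_0$, by Lipschitz continuity in the state.

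Noise adds $2^{-\ell}$ per record, and label errors add $2\cdot2^{-\ell}$. The total error over $C$ is at most $((\ell+1)(L+3)+L)2^{-\ell}\le\Lambda2^{-\ell}$.

*Property 2 and the reported value.* At level zero both claims follow from $\Lambda\ge H$. Suppose level $\ell$ is completed and one of its candidates contains an optimal action. By property 1, $|v-V_h^\star(s)|\le\Lambda2^{-\ell}$, that candidate survives, and every surviving action has gap at most $4\Lambda2^{-\ell}$. This proves both claims at level $\ell+1$, where a candidate again contains an optimal action.

*The action played.* With a trunk, it is the center of a candidate. Without one, it is an anchor $a_j$ in the chain of a query $(s,C)$. That anchor was set as the center of a level-$\ell$ candidate at some state $s'$, so $\mathrm{gap}(s',a_j)\le w$. The pairs $(s,a_C)$ and $(s',a_j)$ lie in the same tile. By (3),

$$\mathrm{gap}(s,a_j)\le2w+L2^{-\ell}\le3w.\qquad\square$$

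### C.3 Counting records

**Lemma 13 (Shared zooming reduction)** *At each stage and level $\ell\le\bar\ell$, at most $(c\Lambda)^\kappa2^{z^\star\ell}$ boxes become candidates, and at most $(c\Lambda)^\kappa2^{\zeta\ell}$ records are used.*

*Proof:* By Lemma 12, candidates lie in $\mathcal U_{8\Lambda2^{-\ell}}$. Theorem 5(a) and (1) give the first claim, and also the second when there is a trunk.

Without a trunk, every tile used contains a pair of gap at most $8\Lambda2^{-\ell}$. Fix a state box $B$ of level $i$ with lower corner $s_B$, and let $j=\ell-i$. On the rescaled copy of $B\cap\mathcal S$, define

$$\tilde Q(x,a)=2^iQ_h^\star(s_B+2^{-i}x,a).$$

This function satisfies (2) with the same $L$. Its gaps are $2^i$ times larger, so it satisfies Assumption 1 with the same $c$ and $z$. The pairs in question have gap at most $8\Lambda2^{-j}$ under $\tilde Q$.

By Theorem 5(a) and (1), at most $(c\Lambda)^\kappa2^{z^\star j}$ tiles over $B$ are used. There are $2^{Di}$ choices of $B$, and $Di+z^\star j\le\zeta\ell$. Finally, there are $\ell+1\le\Lambda$ choices of $i$, and each tile begins at most $2^d$ consecutive pairs. □

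### C.4 Proof of Proposition 7

A level-$\ell$ box produces children only after receiving $T_\ell$ samples of its own. So at most $2^dK4^{-\ell}$ boxes of level $\ell+1$ become candidates. Use Lemma 13 while $2^\ell\le K^{1/(z^\star+2)}$ and this bound afterwards. Summing the two geometric series proves the claim. □

### C.5 Proof of Theorem 6

**Step 1: decomposition.** Let $\ell_h^k$ be the level of the request at stage $h$ of episode $k$. Put $W_h=\sum_k2^{-\ell_h^k}$ and $W_{H+1}=0$. Telescoping and Lemma 12 give

$$\mathrm{Reg}(K)=\sum_{k,h}\big(\mathrm{gap}_h(s_h^k,a_h^k)-\xi_h^k\big)\le24\Lambda\sum_hW_h+H\sqrt{2HK\iota}.$$

**Step 2: discarded batches.** A discarded batch violates (5), so its contribution $T_\ell2^{-\ell}$ to $W_h$ is less than the sum of its widths. Each report of stage $h+1$ enters one batch. Discarded batches therefore contribute at most $8\Lambda W_{h+1}$ in total.

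**Step 3: other batches.** Each record has at most $J+1\le\Lambda$ promoted or unfinished batches. By Lemma 13, those at level $\ell$ contribute at most $(c\Lambda)^\kappa\iota\,2^{(\zeta+1)\ell}$. Use this bound while $2^\ell\le K^{1/(\zeta+2)}$. Every request at a deeper level contributes less than $K^{-1/(\zeta+2)}$. Hence

$$W_h\le(c\Lambda)^\kappa\iota\,K^{\frac{\zeta+1}{\zeta+2}}+8\Lambda W_{h+1}.$$

Unrolling this recursion and substituting into Step 1 proves the theorem. The martingale term is absorbed because $(\zeta+1)/(\zeta+2)\ge1/2$. □

## D Proof of Theorem 8

It suffices to treat $H=1$ and $L=2$ with Bernoulli rewards. For larger $H$, keep the state fixed and append stages with mean reward $\frac12-\|a\|/8$. These stages satisfy the assumptions and add only a constant to $Q_1^\star$, which the bias coordinate absorbs when $L=2H$.

### D.1 The testing lemma

**Lemma 14 (Hidden bumps)** *Take $S\le K$ states and an integer $A\ge64$. For each such state $s$ and each $i\in[A]$, let $f_{s,i}$ take values in $[0,\varepsilon]$ and vanish outside a region $\mathcal R_{s,i}\subseteq\mathcal S\times\mathcal A$. Assume the regions are pairwise disjoint. For $\nu\in[A]^S$, let $Q_\nu=Q+\sum_sf_{s,\nu_s}$. Suppose that:*

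1. *$Q$ and every $Q_\nu$ take values in $[\frac14,\frac34]$.*
2. *Under $Q_\nu$, every play at $s$ outside $\mathcal R_{s,\nu_s}$ has gap at least $\varepsilon$.*
3. *$\varepsilon^2K\le2^{-16}SA$.*

*If the states are presented cyclically, every algorithm has expected regret at least $\varepsilon K/8$ for some $\nu$.*

*Proof:* Let $T=\lfloor K/S\rfloor$, consider only the first $ST$ rounds, and draw $\nu$ uniformly. Fix $s$ and condition on the other coordinates of $\nu$. Stop at the $4T$th play in $\bigcup_i\mathcal R_{s,i}$, if it occurs. Let $n_i$ count the plays in $\mathcal R_{s,i}$ up to stopping.

Let $\mathbb P_i$ be the law of the stopped history when $\nu_s=i$, and let $\mathbb P_0$ be its law with the bump of $s$ removed. Two Bernoulli laws with means in $[\frac14,\frac34]$, at most $\varepsilon$ apart, have divergence at most $\frac{16}3\varepsilon^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16}3\varepsilon^2\,\mathbb E_0n_i$. By Pinsker's inequality, Jensen's inequality and $\sum_in_i\le4T$,

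$$\frac1A\sum_i\mathbb E_in_i\le\frac{4T}A+4T\sqrt{\frac{32\,\varepsilon^2T}{3A}}\le\frac T8.$$

So $n_{\nu_s}\ge T/2$ with probability at most $\frac14$.

By disjointness, at most $S/4$ states have more than $4T$ plays in their regions. In expectation, at least $S/2$ states therefore have fewer than $T/2$ plays in $\mathcal R_{s,\nu_s}$ during all $ST$ rounds. Each of them incurs regret at least $\varepsilon T/2$. The total is at least $\varepsilon ST/4\ge\varepsilon K/8$. □

### D.2 Part (a)

Take $Q$ from (13) with $n=\lceil(\log_2K)/(z^\star+2)\rceil$. Its values lie in $[\frac5{16},\frac9{16}]$. Use the $S=2^q$ states encoded by $\pi$ with arbitrary digits in the coupled slots and zeros elsewhere. To each state attach the $A=2^{\lfloor zn\rfloor}$ points $\gamma\in\Gamma$ that copy its coupled digits. Set

$$\rho=\eta2^{-n}n^{-4},\qquad\varepsilon=\rho/8,\qquad f_{s,\gamma}(s',a)=\tfrac18(\rho-\|a-\eta\gamma\|)_+,$$

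and let $\mathcal R_{s,\gamma}=\{f_{s,\gamma}>0\}$. For large $n$, these regions are disjoint by the separation of $\eta\Gamma$.

The bumps depend only on the action, and their sum is $\frac18$-Lipschitz and at most $\varepsilon$. So Assumptions 2 and 3 persist with the same trunk, and condition 1 of Lemma 14 holds.

At every state of the cube, $Q$ is maximized on $\eta\Gamma$, where its value does not depend on the idle digits. Some maximizer therefore receives the full bump $\varepsilon$. The maximum rises by $\varepsilon$ and no value rises by more, so no gap decreases. Assumption 1 thus persists.

For condition 2, an action outside all the selected bumps has gap at least $\varepsilon$. An action in the bump of another state is nearest to a point with a wrong coupled digit. By (11) and (12), its gap is at least $\eta2^{-n}/(8\kappa n^3)\ge\varepsilon$.

Finally, $SA=2^{z^\star n+\mathcal O(1)}$, so $\varepsilon^2K/(SA)=\mathcal O(n^{-8})$. For large $K$, condition 3 holds, $S\le K$ and $A\ge64$. Since $\varepsilon\ge(\log K)^{-\kappa}K^{-1/(z^\star+2)}$, Lemma 14 proves (a). □

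### D.3 Part (b)

Part (a) supplies the exponent $z^\star$, so it remains to obtain $D$. This is the usual grid construction for Lipschitz contextual bandits (Slivkins, 2014), checked against our assumptions.

Let $\gamma_i=(i/64,0,\dots,0)$ for $i\in[64]$, and put $Q(s,a)=\frac12-\frac18\min_i\|a-\gamma_i\|$. This function satisfies Assumption 1 with $c=64\cdot18^d$.

Let $\rho=\frac12K^{-1/(D+2)}$, and take the states of the grid of spacing $2\rho$. For large $K$, their number satisfies $(2\rho)^{-D}\le S\le K$. Set $A=64$, $\varepsilon=2^{-8}\rho$, and

$$f_{s,i}(s',a)=(\rho-\|s'-s\|)_+\,(2^{-8}-\|a-\gamma_i\|)_+.$$

The regions $\{f_{s,i}>0\}$ are disjoint. At any two states, at most two selected bumps are nonzero, and each is a product of 1-Lipschitz functions. So Assumption 2 holds with $L=2$.

At every state, the added bump peaks at a maximizer of $Q$. No gap decreases, and Assumption 1 persists. Conditions 1 and 2 of Lemma 14 hold by construction. Condition 3 follows from $\rho^2K\le(2\rho)^{-D}\le S$.

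The expected regret is therefore at least $\varepsilon K/8=2^{-12}K^{(D+1)/(D+2)}$. □
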